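# Learn-As-you-GO (LAGO) Trials: Sharp Limits on What Ongoing Learning Can Save in Testing for an Overall Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learn-As-you-GO (LAGO) trials revise an intervention package between stages, partly to avoid ending with a non-significant result. We determine, up to constants, the largest saving in sample size that such learning can bring. The null hypothesis is that no package changes the outcome distribution, and the error probabilities are fixed. Outcomes satisfy a Hellinger condition that holds for location families with finite variance and Fisher information.

For every adaptive trial with $n$ patients, we construct a randomized one-stage trial with $O(n\log^2n)$ patients. It has high power against every alternative at which the power of the adaptive trial exceeds its type I error by a fixed margin. No dose–response model is needed. If the replacement may use $K$ stages, the factor $\log^2n$ becomes $\log n\,\log^{(K)}n$, where $\log^{(K)}$ is the iterated logarithm. If instead the adaptive trial has a fixed number $K\ge2$ of stages and a Kullback–Leibler condition holds, the factor is $\log^2n/\log^{(K)}n$. In a generalized linear model with $P$ terms and a bounded linear predictor, it is $\log^2\min(n,P)$. We prove that each of these orders is attained. When that model has only main effects and each component varies freely in its own range, learning saves at most a constant factor, whatever the number of components.

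## 1. Introduction

When a large trial of a complex intervention ends without a significant result, one may suspect that another mix of components would have succeeded. LAGO designs address this by letting earlier outcomes determine the packages used later. Nevo, Lok and Spiegelman (2021) justified the final analysis for binary outcomes, and Bing, Spiegelman, Nevo and Lok (2023) did so for continuous outcomes. In a simulation in the latter paper, a three-stage LAGO trial had power 0.87. A factorial design had power 0.53, and the multiphase optimization strategy (MOST; Collins, Murphy and Strecher, 2007) had at most 0.49. Bing, Spiegelman and Lok (2025) went on to make power an explicit criterion for choosing the package.

Such comparisons involve particular competitors. They do not show how much of the advantage comes from learning itself, whether a better updating rule could enlarge it greatly, or how many stages that would take.

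This article answers these questions for all updating rules and all final tests. We ask how much larger a trial with little or no learning must be in order to succeed wherever a given adaptive trial of size $n$ succeeds. Table 1 gives the exact worst-case orders. Here $\ell_K$ is the $K$-fold logarithm, floored at 1.

*Table 1. Largest factor by which the sample size must grow. All rows use Assumption 1 of Section 2.*

| Adaptive trial | Replacement | Further conditions | Order |
|---|---|---|---|
| any | one stage | none | $\log^2n$ |
| any | $K$ stages | $K\le n^{1-\varepsilon}$ | $\ell_K(n)\log n$ |
| $K\ge2$ stages, $K$ fixed | one stage | Assumption 3 | $\log^2n/\ell_K(n)$ |
| any | one stage | Assumption 2 with $P$ terms | $\log^2\min(n,P)$ |
| any | one stage | Assumption 2, main effects on a box | $1$ |

The closest earlier results concern specific signal classes. For linear measurements from the Euclidean ball, Arias-Castro (2012) showed that a randomized non-adaptive design attains the minimax detection rate. For sparse signals measured one coordinate at a time, adaptivity gains a logarithmic factor (Haupt, Castro and Nowak, 2011; Castro, 2014). Chernoff (1959) and Naghshvar and Javidi (2013) treat finitely many hypotheses with vanishing error probabilities. Imbens et al. (2026) design adaptive multi-arm experiments to demonstrate that some arm has an effect. To our knowledge, sharp bounds covering all designs and all response surfaces are new.

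Other statistical goals have been studied separately. For finding a nearly best arm, the gain from adaptivity can be exponential (Hanneke and Wang, 2024); see Maiti, Xu and Jamieson (2026) for linear models. A logarithmic price for not knowing the scale of a signal appears in optimal-value estimation (arXiv:2612.11476). A product of a logarithm and an iterated logarithm appears in a particular batched estimation problem (arXiv:2612.49212).

Section 2 gives the setting, and Section 3 constructs the replacement trial. Section 4 states the theorems and outlines their proofs. Section 5 discusses what the resulting test establishes. Section 6 describes the trials that attain the bounds, and Section 7 discusses limitations. Complete proofs are in the Appendix.

## 2. Setting, notation, and assumptions

Let $\mathcal X$ be the set of packages, including usual care, denoted by $0$. A *response* is a family $Q=(Q_x)_{x\in\mathcal X}$ of outcome distributions. Given the past, a patient assigned to $x$ has an outcome with law $Q_x$ and mean $\mu(x)$. The effect of $x$ is $\delta(x)=\mu(x)-\mu(0)$. The hypothesis of no overall effect is
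$$H_0:\ Q_x=Q_0\quad\text{for all }x\in\mathcal X .$$

A *$K$-stage trial of size $n$* may first collect baseline outcomes under usual care. At the start of each stage it chooses a list of packages, one per patient, as a measurable function of the earlier data and a random seed. It uses at most $n$ patients, baseline included, and ends by rejecting $H_0$ or not. A one-stage trial does not learn, since the law of its allocation depends only on $Q_0$.

Write $\mathbb P_Q$ for the law of the data under $Q$, and $\mathbb P_0$ for the law under the null response with the same $Q_0$. Fix $\eta\in(0,1/3]$.

- A trial *detects* $Q$ if $\mathbb P_Q(\text{reject})\ge\mathbb P_0(\text{reject})+\eta$.
- A trial $T'$ *replaces* $T$ on a class of responses if its type I error is at most $\eta$ for every $Q_0$, and its power is at least $1-\eta$ at every response in the class that $T$ detects.

Let $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. We write KL for Kullback–Leibler divergence and TV for total variation distance. Fix $\kappa\ge1$.

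**Assumption 1.** There is $\sigma>0$ such that every $Q_x$ has variance at most $\sigma^2$ and
$$H^2(Q_x,Q_0)\le\kappa\,d(x)^2,\qquad\text{where } d(x)=\min\{1,|\delta(x)|/\sigma\}.$$

Bing et al. (2023) assume additive errors whose law does not depend on the package. If this law has variance $\sigma^2$ and finite Fisher information $I_F$, then $H^2(Q_x,Q_0)\le I_F\delta(x)^2/4$. Assumption 1 then holds with $\kappa=\max(2,\sigma^2I_F/4)$, for any function $\delta$.

The next two assumptions are used only where stated.

**Assumption 2.** For a known map $\phi:\mathcal X\to\mathbb R^P$ with $\phi(0)=0$ and some unknown $b\in\mathbb R^P$,
$$|b^T\phi(x)|\le d(x)\le\kappa|b^T\phi(x)|\quad\text{for all }x .$$

This covers the generalized linear model (GLM) $g(\mu(x))=\beta_0+\beta_1^T\phi(x)$. Suppose that $0<c_1\le(g^{-1})'\le c_2$ on an interval containing all linear predictors, and that $|\delta|\le\bar\delta$. Then $b=c_1\beta_1/\max(\sigma,\bar\delta)$ works with any $\kappa\ge(c_2/c_1)\max(1,\bar\delta/\sigma)$.

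**Assumption 3.** $\mathrm{KL}(Q_x\|Q_0)\le\kappa\,d(x)^2$ for all $x$.

This holds, for example, for normal errors with bounded standardized effects.

Put $\ell_0(u)=u$ and $\ell_{k+1}(u)=\max\{1,\log\ell_k(u)\}$. By induction, $\ell_k(Au)\le A\ell_k(u)$ for $A,u\ge1$. Positive constants $C$ and $c$ may change from line to line. They depend only on $\eta$ and $\kappa$ unless we say otherwise.

## 3. Replacing a LAGO trial

Let $T$ be any trial of size $n$. Set
$$R_0=\lceil(2/\eta)\log(4/\eta)\rceil,\qquad\gamma=\frac{\eta^2}{4\kappa R_0},\qquad A=1+\log(4/\eta).$$

**Step 1: rehearse.** In a *rehearsal*, we run the rules of $T$ but answer every request with a fresh usual-care outcome, whichever package was requested. If $T$ ends early, we pad its requests to length $n$ with usual care. Perform $R_0$ independent rehearsals on baseline data. Let $\xi$ be the empirical distribution of the requested packages.

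**Step 2: draw packages.** With $\omega=\gamma/n$ and $M=\lceil A/\omega\rceil$, draw $x_1,\dots,x_M$ independently from $\xi$. Give $x_r$ the block size $w_r=\lceil16M/r\rceil$. We call $(x_r,w_r)$ a *coin*. To toss it, assign $w_r$ patients to $x_r$ and $w_r$ patients to usual care. Record heads if the treated mean is larger, breaking ties at random. Under $H_0$ every coin is fair.

**Step 3: test.** In stage $k=1,\dots,K$, toss each surviving coin
$$t_k=\big\lceil32\{\ell_{K+1-k}(M)+k+\log(4/\eta)\}\big\rceil$$
times. A coin survives the stage if its fraction of heads lies outside $[1/4,3/4]$. Reject $H_0$ if some coin survives stage $K$. Also stop and reject if the next stage would exceed the patient cap specified in Lemma B.2.

The construction uses neither $\sigma$ nor the form of $Q_0$.

## 4. Sample size savings from learning

A *normal example* is a finite set of packages with a family of responses $Q_x=N(\delta(x),1)$, where $\delta(0)=0$ and $0\le\delta\le1$. It satisfies Assumptions 1 and 3, and no package is harmful. In such an example, $T$ *outperforms* $T'$ if $T$ has type I error at most $\eta$ and has power at least $1-\eta$ at some response that $T'$ does not detect. In that case $T'$ does not replace $T$. The competitor $T'$ may be designed with full knowledge of the example.

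**Theorem 1 (Arbitrary trials).**

(a) *Under Assumption 1, for every $K\ge1$, every trial of size $n$ is replaced by a $K$-stage trial of size at most $Cn\,\ell_1(n)\ell_K(n)$.*

(b) *For each $\varepsilon\in(0,1)$ there is $c=c(\eta,\varepsilon)>0$ with the following property. For all large $n$, there are a normal example and a trial of size $n$ that outperforms, for every $K\le n^{1-\varepsilon}$, every $K$-stage trial of size at most $cn\,\ell_1(n)\ell_K(n)$.*

The proof of (a) shows that if $T$ detects $Q$, a rehearsal has a fixed probability of requesting packages whose squared effects have a sum bounded away from zero. Otherwise $T$ could not tell real outcomes from rehearsal outcomes. This is a Hellinger version of Chernoff's (1959) information argument, related to the chain rule of Jayram (2009).

The block sizes in Step 2 cover all ways in which that sum can be spread over packages. They follow Levin's work investment strategy (see Goldreich, 2017). Blanca et al. (2022) use a similar combination of ideas for identity testing. The schedule in Step 3 follows Agarwal et al. (2017).

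LAGO trials usually have few stages. The next theorem gives the largest gain for each fixed number.

**Theorem 2 (Trials with $K$ stages).** *Fix $K\ge2$, and allow constants to depend on $K$.*

(a) *Under Assumptions 1 and 3, every $K$-stage trial of size $n$ is replaced by a one-stage trial of size at most $Cn\,\ell_1(n)^2/\ell_K(n)$.*

(b) *For all large $n$, there are a normal example and a $K$-stage trial of size $n$ that outperforms every one-stage trial of size at most $cn\,\ell_1(n)^2/\ell_K(n)$.*

Thus the largest gain from one interim analysis has order $\log^2n/\log\log n$. The proof of (a) has two cases. If an early stage carries a large signal, Steps 2 and 3 can be run at lower cost. Otherwise rehearsals resemble real histories often enough that it suffices to repeat one stage of a rehearsal with treated patients.

**Theorem 3 (Generalized linear models).** *Let $n\wedge P=\min(n,P)$.*

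(a) *Under Assumptions 1 and 2, every trial of size $n$ is replaced by a one-stage trial of size at most $Cn\,\ell_1(n\wedge P)^2$.*

(b) *If $n\wedge P$ is large, there are a normal example with $\delta(x)=\beta^T\phi(x)$ and $\phi(x)\in\{0,1\}^P$, and a trial of size $n$ that outperforms every one-stage trial of size at most $cn\,\ell_1(n\wedge P)^2$.*

In (b), only certain combinations of the $P$ terms can be delivered. Bing et al. (2023) let every component vary freely within its own interval, and then the logarithms disappear.

**Theorem 4 (Main effects on a box).** *Let $\mathcal X=\{0\}\cup\prod_{p=1}^P[L_p,U_p]$ and $\phi(x)=x$. Under Assumptions 1 and 2, every trial of size $n$ is replaced by a one-stage trial of size at most $Cn$. The constant does not depend on $P$ or on the box.*

The proof moves the rehearsed packages to random corners of the box. It uses the Gaussian rounding of Goemans and Williamson (1995) and Nesterov (1998).

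**Remark 1.** Suppose that patients have i.i.d. characteristics $z$, which $T$ may use to tailor packages. Define $d(x)$ from the marginal outcome laws, and suppose that the Hellinger bound in Assumption 1 holds conditionally on every $z$. Then Theorems 1(a), 3(a) and 4 remain true. One treats the characteristics as part of the seed in Lemma B.1 and rehearses on usual-care pairs $(z,Y)$.

## 5. Hypothesis testing

The test of Section 3 is two-sided. If no package is harmful, a true difference from usual care is a benefit.

The one-stage designs of Theorems 1(a), 3(a) and 4 also name a package. A coin with heads probability in $[3/8,5/8]$ survives $t$ tosses with probability at most $2e^{-t/32}$, which is the only bound on fair coins that their proofs use. Hence, under any response, with probability at least $1-\eta$ every survivor has heads probability outside $[3/8,5/8]$.

This gives a comparison with MOST. Treat the one-stage design as a screening phase. Then toss one survivor $\lceil128\log(2/\eta)\rceil$ more times, using $O(n)$ patients, and reject if its fraction of heads differs from $1/2$ by more than $1/16$. By Hoeffding's inequality, this two-arm evaluation has level $\eta$. The whole procedure has power at least $1-3\eta$ at every response in the class that $T$ detects. So these three upper bounds also hold for a design whose final test discards the screening data.

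The form of $H_0$ is essential. Consider instead the hypothesis that $\delta\le0$ everywhere, with standard normal errors. Index the active packages by $\{0,1\}^P$, and let $x^*$ be unknown. Put $\delta(x)=-\|x-x^*\|_1/P$ for $x\ne x^*$, and let $\delta(x^*)$ be 0 or 1. A first stage on one string and its $P$ neighbors finds $x^*$ with $O(P^3\log P)$ patients, and a second stage tests it. A one-stage trial of size $N$ uses a uniformly random $x^*$ with probability at most $N2^{-P}$. For this hypothesis, the gain from learning is exponential.

## 6. Illustrative example: trials that attain the bounds

One construction, with the three settings in Table 2, proves all the lower bounds. In the last two rows take $\varepsilon=1/2$. Let $s_0=64/\eta^2$.

*Table 2. Settings for the lower bounds.*

| Theorem | Sites | $\psi(u)$ | $\nu$ | Strengths $s_i$ | Number of levels $I$ |
|---|---|---|---|---|---|
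| 1(b) | tree | $1\{u\ge1\}$ | $n$ | $4^is_0$ | least $i$ with $s_i\ge\log^2\nu$ |
| 2(b) | flat | $1\{u\ge1\}$ | $n$ | $2100\,\ell_{K+1-i}(n)$ | $K-1$ |
| 3(b) | flat | $u^2$ | $\lfloor(n\wedge P)^{1/5}\rfloor$ | $4^is_0$ | least $i$ with $s_i\ge\log^2\nu$ |

Put $B=\lfloor n/\nu\rfloor$, $n_0=0$, and $n_i=\lfloor2^{-i-2}\nu\rfloor$ for $1\le i\le I$.

**Sites.** Level $i$ consists of $n_i$ binary choices, recorded in a string $y\in\{0,1\}^{n_i}$. Choice $t$ keeps a site $v(y,t)$ and drops a site $\bar v(y,t)$. For flat sites $v(y,t)=(t,y_t)$. For tree sites $v(y,t)=(y_1,\dots,y_t)$. In both cases $\bar v(y,t)$ is obtained by flipping $y_t$. Different levels have separate sites.

**Prior.** For $0<\rho\le\nu^{-1+\varepsilon/8}$, the *sparse prior of intensity $\rho$* is defined as follows. Draw $m$ with $\log m$ uniform on $[(1-\varepsilon/2)\log\nu,\,(1-\varepsilon/4)\log\nu]$. Put
$$a=m^{-1/2},\qquad p=\rho m\le\nu^{-\varepsilon/8}.$$
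Given $m$, each site $v$ is independently *active*, with $\theta_v=a$, with probability $p$. Otherwise $\theta_v=0$. Note that $pa^2=\rho$. We give the levels independent sparse priors with intensities $\rho_i=s_i/n_i$.

**Packages.** Define the score and the gate of a string at level $i$ by
$$Z_i(y)=\sum_{t=1}^{n_i}\{\theta_{v(y,t)}-\theta_{\bar v(y,t)}\},\qquad G_i(y)=\psi(4Z_i(y)/s_i),\qquad G_0=1 .$$
There is a package $(i,y,v)$ for each $y\in\{0,1\}^{n_{i-1}}$ and each site $v$ of level $i$. There is a final package $(I+1,y)$ for each $y\in\{0,1\}^{n_I}$. Their effects are
$$\delta(i,y,v)=B^{-1/2}G_{i-1}(y)\,\theta_v,\qquad\delta(I+1,y)=A_1(B\nu)^{-1/2}G_I(y).$$
Here $A_1$ solves $\Phi(\Phi^{-1}(1-\eta)-A_1/2)=\eta^2/4$, with $\Phi$ the standard normal distribution function.

**The trial $T$.** At level $i$, the trial uses the string $y$ selected at level $i-1$. For each choice in turn, it assigns $B$ patients to each of the two packages $(i,y,v)$ being compared, and keeps the site with the larger mean. With flat sites, a whole level takes one stage. After level $I$, the remaining patients, at least $n/2$ of them, receive the selected final package. The trial rejects if $n^{-1/2}\sum_tY_t>\Phi^{-1}(1-\eta)$.

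Each comparison is nearly uninformative, but together they are likely to give $G_i\ge1$. The trial thus reaches an effective package without identifying any active site. A competitor with too few stages cannot accumulate these small advantages (Lemma D.3). It must detect active sites directly, at an unknown scale $m$, and this is expensive (Lemma D.2). The squared gate in the third row is suggested by noisy power iteration in bandit optimization (Huang et al., 2021).

## 7. Discussion

For the test of no overall effect, learning saves at most a squared logarithmic factor in sample size under Assumption 1. In the main-effects model on a box, it saves at most a constant factor. A power comparison meant to isolate the value of learning should therefore include randomized one-stage designs that concentrate patients on a few packages.

Our constants are large and have not been optimized. The theorems are consistent with useful gains at realistic sample sizes, and the examples of Section 6 are worst cases. We count patients and do not limit cost or the number of distinct packages. If packages are delivered to independent, identically distributed centers, each center can play the role of a patient.

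The results do not limit the other benefits of LAGO, such as finding an inexpensive package that meets an outcome goal. It remains open to find the best constant in Theorem 4, and to find the largest gain when the number of packages is polynomial in $n$.

## Appendix A. Overview of the Appendix

Appendix B proves Theorems 1(a), 3(a) and 4. Appendix C proves Theorem 2(a). Appendix D proves the three lower bounds.

## Appendix B. Proofs of Theorems 1(a), 3(a) and 4

### B.1. Three lemmas

**Lemma B.1.** *If $T$ detects a response satisfying Assumption 1, then with probability at least $1-\eta/4$ Step 1 gives*
$$\int d(x)^2\,\xi(dx)\ge\gamma/n.\tag{1}$$

*Proof.* Number the patients in order, and let $X_t$ be the package of patient $t$. Put $h_t=H^2(Q_{X_t},Q_0)$, $\lambda=\eta^2/4$ and $\mathcal S=\{\sum_th_t>\lambda\}$. Let $\widetilde T$ follow $T$ until the first patient whose package would take the running sum above $\lambda$. From that patient on, it assigns usual care.

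Consider a history of $\widetilde T$ with running sum $s$. The Hellinger affinity between the laws of its remaining outcomes under $Q$ and under the null is at least $1-(\lambda-s)/2$. This follows by backward induction. The next outcome has affinity $1-h/2$ for some $h\le\lambda-s$, and
$$(1-h/2)\{1-(\lambda-s-h)/2\}\ge1-(\lambda-s)/2 .$$
The two laws of $\widetilde T$ are therefore within total variation $\{1-(1-\lambda/2)^2\}^{1/2}\le\eta/2$.

The event $\{T\text{ rejects}\}\cup\mathcal S$ is determined by the data of $\widetilde T$. Hence
$$\mathbb P_Q(\text{reject})\le\mathbb P_0(\text{reject})+\mathbb P_0(\mathcal S)+\eta/2,$$
so $\mathbb P_0(\mathcal S)\ge\eta/2$. Each rehearsal has law $\mathbb P_0$. With probability at least $1-\eta/4$, one of them has $\sum_td(X_t)^2>\lambda/\kappa$, which implies (1). ∎

Call a coin $(x,w)$ *loaded* if $w\,d(x)^2\ge16$. By Chebyshev's inequality, its heads probability is then at least $7/8$ or at most $1/8$.

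**Lemma B.2.** *Take any $M$ coins and put $W=2\sum_rw_r$. There is $C_0=C_0(\eta)$ such that Step 3, with cap $2C_0W\ell_K(M)/\eta$, has type I error at most $\eta$. If some coin is loaded, it rejects with probability at least $1-\eta/4$.*

*Proof.* First run Step 3 without the cap. By Hoeffding's inequality, a fair coin survives stage $k$ with probability at most $2e^{-t_k/32}$, and a loaded coin fails it with probability at most $e^{-t_k/32}$. Moreover,
$$e^{-t_k/32}\le\frac{\eta\,e^{-k}}{4\ell_{K-k}(M)}.$$
So a loaded coin survives all stages with probability at least $1-\eta/4$. Under $H_0$, some coin survives stage $K$ with probability at most $\eta/2$.

Since $t_{k+1}\le C(k+1)\ell_{K-k}(M)$, the expected number of patients under $H_0$ is at most
$$W\Big\{t_1+\sum_{k<K}2e^{-t_k/32}t_{k+1}\Big\}\le C_0W\ell_K(M).$$
By Markov's inequality, rejection at the cap adds at most $\eta/2$ to the type I error. It cannot reduce power. When $K=1$, the cap is never reached. ∎

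**Lemma B.3.** *Let $x_1,\dots,x_M$ be i.i.d., and let $0\le f(x_1)\le1$ with $M\,\mathbb Ef(x_1)\ge A$. With probability at least $1-\eta/4$, some $r$ satisfies $f(x_r)\ge r/M$.*

*Proof.* These $M$ events are independent. Their probabilities sum to $\mathbb E\lfloor Mf(x_1)\rfloor\ge A-1=\log(4/\eta)$. ∎

### B.2. Proof of Theorem 1(a)

Run Step 2 with any $\omega\in(0,1]$. Then $W\le CM\ell_1(M)$. If $\int d^2\,d\xi\ge\omega$, Lemma B.3 with $f=d^2$ gives a loaded coin with probability at least $1-\eta/4$. By Lemma B.2, Steps 2 and 3 have level $\eta$, have power at least $1-\eta/2$ in this case, and use at most
$$C\omega^{-1}\ell_1(1/\omega)\,\ell_K(1/\omega)\tag{2}$$
patients. Take $\omega=\gamma/n$, apply Lemma B.1, and add the $R_0n$ baseline patients. ∎

### B.3. Proof of Theorem 3(a)

By Theorem 1(a), we may assume $P\le n$. The theorem of Kiefer and Wolfowitz (1960) gives a probability distribution $\xi_G$ on the finite support of $\xi$ such that
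$$\max_{x\in\operatorname{supp}\xi}(b^T\phi(x))^2\le P\int(b^T\phi)^2\,d\xi_G\quad\text{for all }b\in\mathbb R^P.$$
Draw $M=\lceil2\kappa^2PA\rceil$ packages from $\xi'=(\xi+\xi_G)/2$. Use block sizes $w_r=\lceil16Mn/(r\kappa^2P\gamma)\rceil$.

Suppose (1) holds, so that $\omega':=\int d^2\,d\xi'\ge\gamma/(2n)$. By Assumption 2, $f=d^2/(2\kappa^2P\omega')$ is at most 1 on the support, and $M\int f\,d\xi'\ge A$. If $f(x_r)\ge r/M$, then $d(x_r)^2\ge r\kappa^2P\gamma/(Mn)$, so coin $r$ is loaded. Also $W\le Cn\ell_1(P)$. Lemmas B.1–B.3 with $K=1$ complete the proof. ∎

### B.4. Proof of Theorem 4

Write points of the box as $x=L+Du$, where $D=\operatorname{diag}(U_p-L_p)$ and $u\in[0,1]^P$. Let $\Sigma$ be the matrix $\int_{\rm box}uu^T\,d\xi$ with its diagonal entries raised to 1. Draw $G\sim N(0,\Sigma)$, and put $u^*_p=1\{G_p>0\}$ and $x^*=L+Du^*$. Let $\xi'$ be the equal mixture of the law of $x^*$ and the point mass at $L$.

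Put $\tau^2=(Db)^T\Sigma(Db)$. Since $\mathbb E(u^*G^T)=\Sigma/\sqrt{2\pi}$, Hölder's inequality gives
$$\frac{\tau^2}{\sqrt{2\pi}}=\mathbb E\{(b^Tx^*)(b^TDG)\}\le3^{1/4}\tau\,\|b^Tx^*\|_{4/3}.$$
Thus $\|b^Tx^*\|_{4/3}\ge\tau/4$. If (1) holds, Assumption 2 gives $\gamma/n\le2\kappa^2\{(b^TL)^2+\tau^2\}$. Consequently
$$\int d^{4/3}\,d\xi'\ge\tfrac12|b^TL|^{4/3}+\tfrac12(\tau/4)^{4/3}\ge\gamma'n^{-2/3}$$
for some $\gamma'=\gamma'(\eta,\kappa)>0$.

Draw $M=\lceil An^{2/3}/\gamma'\rceil$ packages from $\xi'$, with block sizes $w_r=\lceil16(M/r)^{3/2}\rceil$. Lemma B.3 with $f=d^{4/3}$ gives a loaded coin with probability at least $1-\eta/4$.

Toss coin $r$ exactly $\lceil32\log(4r^2/\eta)\rceil$ times, and reject if some fraction of heads lies outside $[1/4,3/4]$. By the Hoeffding bounds in Lemma B.2, the type I error is at most $\sum_r\eta/(2r^2)<\eta$. A loaded coin is missed with probability at most $\eta/4$, so the power is at least $1-3\eta/4$. Apart from the baseline, the number of patients is at most
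$$CM^{3/2}\sum_{r\ge1}r^{-3/2}\log(4r^2/\eta)\le Cn.\qquad∎$$

## Appendix C. Proof of Theorem 2(a)

Constants here may depend on $K$. By Theorem 1(a), we may assume $n$ is large. Write $\ell_j=\ell_j(n)$.

**The design.** Perform $R=\lceil\sqrt{\log n}\,\rceil$ rehearsals, with empirical distribution $\xi$. Run two tests side by side, and reject if either does.

The first test is Steps 2 and 3 with one stage, with $\eta/2$ in place of $\eta$, and with $\omega=c'\ell_K/n$ for a small constant $c'$. By (2), it uses at most $Cn\ell_1^2/\ell_K$ patients.

The second test uses replays. A *live replay* of stage $k$ keeps a rehearsal's seed and its history through stage $k-1$. It treats real patients with that rehearsal's stage-$k$ packages, completes the later stages with fresh usual-care outcomes, and records whether $T$ rejects. A *blank replay* uses fresh usual-care outcomes at stage $k$ too. For each rehearsal and each $k$, perform $R$ replays of each kind. Reject if some live rejection frequency exceeds its blank counterpart by at least $\eta/(4K)$.

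All treated packages are fixed once the rehearsals are done, and the usual-care outcomes can be collected in advance. The design therefore has one stage. The replays use at most $4KR^2n\le Cn\ell_1$ patients. By Hoeffding's inequality, their type I error is at most $KRe^{-cR}\to0$.

**A change of measure.** Suppose $T$ detects $Q$. Let $\mathcal F_k$ be its history through stage $k$, with the seed and baseline in $\mathcal F_0$. Let $V_k$ be the sum of $d(X_t)^2$ over stage $k$, which is $\mathcal F_{k-1}$-measurable. For $1\le k<K$, put
$$\zeta=\frac{\eta}{8K^2},\qquad v_k=\frac{\zeta\,\ell_{K+1-k}}{4\kappa K},\qquad\mathcal A_k=\{V_j\le v_j\text{ for all }j\le k\}.$$
Let $\mathcal A_0$ be the sure event. We claim that, for $0\le k<K$,
$$\mathcal B\in\mathcal F_k,\quad\mathcal B\subset\mathcal A_k,\quad\mathbb P_Q(\mathcal B)\ge2\zeta\quad\Longrightarrow\quad\mathbb P_0(\mathcal B)\ge c\,\ell_{K-k}^{-1/4}.\tag{3}$$

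For $k=0$ the two probabilities are equal. For $k\ge1$, stop $T$ before the first stage with $V_j>v_j$, and in any case after stage $k$. Let $\mathcal L$ be the likelihood ratio of the stopped trial. Assumption 3 and the chain rule give $\mathbb E_Q\log\mathcal L\le\zeta\ell_{K+1-k}/4$, and always $\mathbb E_Q(\log\mathcal L)_-\le1$. By Markov's inequality,
$$\mathbb P_Q\big(\mathcal L>e^{1/\zeta}\ell_{K-k}^{1/4}\big)\le\zeta .$$
This proves (3) with $c=\zeta e^{-1/\zeta}$.

**Case 1: $\mathbb P_Q(\mathcal A_{K-1}^c)\ge2K\zeta$.** Some $k<K$ satisfies $\mathbb P_Q(\mathcal A_{k-1}\cap\{V_k>v_k\})\ge2\zeta$. Let $q=\mathbb P_0(V_k>v_k)$. If $k=1$, then $q\ge2\zeta$. If $k\ge2$, then (3) gives $q\ge c\ell_{K+1-k}^{-1/4}$, and $\ell_{K+1-k}^{3/4}\ge\ell_K$. In both cases $qv_k\ge c\ell_K$ and $Rq\to\infty$.

By Chebyshev's inequality, with probability tending to 1 at least $Rq/2$ rehearsals have $V_k>v_k$. Then $\int d^2\,d\xi\ge qv_k/(2n)\ge\omega$, provided $c'$ is small. The first test thus has power at least $1-\eta$ for large $n$.

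**Case 2: $\mathbb P_Q(\mathcal A_{K-1}^c)<2K\zeta$.** Let $M_k$ be the probability that $T$ rejects when its history through stage $k$ is continued with usual-care outcomes. Put $D_k=\mathbb E_Q(M_k\mid\mathcal F_{k-1})-M_{k-1}$. As a function of the history, $D_k$ is the live rejection probability minus the blank one. Telescoping gives
$$\sum_{k=1}^K\mathbb E_QD_k=\mathbb P_Q(\text{reject})-\mathbb P_0(\text{reject})\ge\eta .$$
Since $D_k\le1$, some $k$ satisfies $\mathbb P_Q\{D_k\ge\eta/(2K)\}\ge\eta/(2K)=4K\zeta$. Intersecting with $\mathcal A_{k-1}$ and applying (3) gives
$$\mathbb P_0\{D_k\ge\eta/(2K)\}\ge c(\log n)^{-1/4}.$$
With probability tending to 1, some rehearsal has this property. Its replays then reject with probability at least $1-e^{-cR}$.

All these bounds are uniform in $T$ and $Q$. ∎

## Appendix D. Proofs of Theorems 1(b), 2(b) and 3(b)

Throughout, $\nu$ is large. Constants may depend on $\eta$ and $\varepsilon$, and in the second row of Table 2 also on $K$. In every row, $2^I$ and all $s_i$ are bounded by powers of $\log\nu$. Hence $\rho_i\le\nu^{-1+\varepsilon/8}$ and $p\le1/2$.

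The effects lie in $[0,1]$. This is immediate for indicator gates. For squared gates it follows from $G_i\le\nu^2$ and $B\ge\nu^4$.

With flat sites, $Z_i(y)$ is affine in $y$. In the third row, $\delta$ is therefore a linear combination of the binary features
$$1\{\text{level }i,\text{ site }v\}\,y_jy_k\qquad\text{and}\qquad1\{\text{final package}\}\,y_jy_k,$$
where $y_0=1$. There are at most $\nu^3\le P$ such features, as Theorem 3(b) requires.

### D.1. Power of the adaptive trial

**Lemma D.1.** *The trial $T$ has type I error $\eta$. With prior probability at least $1-\eta/2$, its power is at least $1-\eta$.*

*Proof.* The standardized sum of the $n$ errors is $N(0,1)$, which gives the type I error.

Condition on the scale $m$ of level $i$ and on the earlier levels, and suppose that the selected string has $G_{i-1}\ge1$. Each comparison involves two new sites, so the terms of the selected score $Z_i$ are i.i.d. If exactly one site is active, it wins with probability at least $\Phi(a/\sqrt2)\ge1/2+a/4$. Each term thus has mean at least $p(1-p)a^2\ge\rho_i/2$ and variance at most $2\rho_i$. By Chebyshev's inequality, $Z_i<s_i/4$ with probability at most $32/s_i$.

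Hence $G_I\ge1$ except with probability at most $\sum_i32/s_i\le\eta^2/4$. When $G_I\ge1$, the test statistic is at least $A_1/2$ plus the standardized sum of errors. The prior mean of the type II error is therefore at most $\eta^2/2$. Markov's inequality finishes the proof. ∎

### D.2. The cost of detecting active sites

Consider a $K'$-stage experiment with a bounded number of observations of the form $u\theta_v+N(0,1)$. The sites $v$ and bounded weights $u\ge0$ are chosen at the start of each stage. Let $N_v$ be the sum of $u^2$ over the observations at $v$. Let $\mathbb P$ be the law of the data under the sparse prior of intensity $\rho$, and let $\mathbb P_0$ be the law when $\theta=0$.

**Lemma D.2.** *With $\mathcal E=\rho\,\mathbb E_0\sum_vN_v$ and $C=C(\varepsilon)$,*
$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le\frac{C\mathcal E}{\ell_{K'}(\nu)\log\nu}+2\sqrt{\mathcal E}\,\nu^{-\varepsilon/32}.$$

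*Proof.* Represent the observations at $v$ by successive increments, over intervals of length $u^2$, of a Brownian motion $S_v$ with drift $\theta_v$. Revealing the whole path up to time $N_v$ can only increase total variation.

Let $\mathcal G_t$ be generated by the seed, the paths of the other sites, and $S_v$ up to time $t$. The time $N_{v,j}$ reached after stage $j$ is a stopping time for this filtration. It is $\mathcal G_{N_{v,j-1}}$-measurable, where $N_{v,0}=0$.

*Truncation.* We use a sequential form of the truncation familiar from sparse detection (Ingster, 1997). Fix $m$, and put
$$\Lambda_v(t)=\exp\{aS_v(t)-a^2t/2\},\qquad\Gamma=\nu^{\varepsilon/32}.$$
Let $\tau_v$ be the first time that $\Lambda_v=\Gamma$. Say that $v$ is *hit* if $\tau_v\le N_v$.

Let $\widetilde{\mathbb P}$ be the mixture law, given $m$, when each active site loses its drift at time $\tau_v$. Its density with respect to $\mathbb P_0$ is
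$$\prod_v\{1+p(\widetilde\Lambda_v-1)\},\qquad\widetilde\Lambda_v=\Lambda_v(N_v\wedge\tau_v).$$
Optional stopping and the Itô isometry give $\mathbb E_0\widetilde\Lambda_v=1$ and $\mathbb E_0(\widetilde\Lambda_v-1)^2\le a^2\Gamma^2\mathbb E_0N_v$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\widetilde{\mathbb P})\le p\Gamma^2\mathcal E\le\nu^{-\varepsilon/16}\mathcal E .$$

Couple the original and modified experiments through the same $\theta$, seed and noise. They agree unless an active site is hit in the modified experiment. Given the modified data, this has probability at most $\min\{1,p\Gamma\cdot\#\text{hits}\}$. Changing the measure in the expectation of this bounded variable, and using Pinsker's inequality, we obtain
$$\mathrm{TV}\{\mathbb P(\cdot\mid m),\mathbb P_0\}\le p\Gamma\sum_v\mathbb P_0(v\text{ is hit})+2\sqrt{\mathcal E}\,\nu^{-\varepsilon/32}.\tag{4}$$

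*One site, integrated over scales.* Fix $v$ and drop it from the notation. For any $m>0$, let $\mathbb Q_m$ be the law when only this site has a drift, equal to $m^{-1/2}$. Its density process on $\mathcal G_t$ is $\Lambda(t)$, so $\Gamma\,\mathbb P_0(\text{hit})=\mathbb Q_m(\text{hit})$. We show that
$$\int_0^\infty\mathbb Q_m(\text{hit})\,dm\le\frac{C\,\mathbb E_0N}{\ell_{K'}(\nu)}.\tag{5}$$

Let $T_h$ be the first time that $\log\Lambda=h$. If $T_1\le N$, then $\sup_{t\le N}S(t)^2\ge m$. Doob's inequality gives
$$\int_0^\infty\mathbb Q_m(T_1\le N)\,dm=e\int_0^\infty\mathbb P_0(T_1\le N)\,dm\le4e\,\mathbb E_0N.\tag{6}$$

Put $h_j=(\varepsilon/96)\,\ell_{K'+1-j}(\nu)$ for $1\le j\le K'$, so that $3h_{K'}=\log\Gamma$. If $h_1<1$, then (6) already implies (5). Assume $h_1\ge1$. The definition then gives $h_{j+1}\ge e^{4h_j}$.

Under $\mathbb Q_m$, the process $t\mapsto\log\Lambda(mt)$ is a standard Brownian motion with drift $1/2$. For $h\ge1$, it rises by $3h-1$ within time $h$ with probability at most $\exp\{-(3h/2)^2/(2h)\}\le e^{-h}$. The strong Markov property at $T_1$ and (6) yield
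$$\int_0^\infty\mathbb Q_m(T_{3h}\le N\wedge mh)\,dm\le4e^{1-h}\,\mathbb E_0N.\tag{7}$$

Let $\mathcal H_j=\{T_{3h_j}\le N_j\}$, with $\mathcal H_0=\emptyset$ and $h_0=0$. A hit is the event $\mathcal H_{K'}$. If it occurs, take the first $j$ for which $\mathcal H_j$ occurs. Then either $T_{3h_j}\le N\wedge mh_j$, or $\mathcal H_{j-1}^c\cap\{N_j>mh_j\}$ occurs.

The latter event belongs to $\mathcal G_{N_{j-1}}$, and on it $\Lambda(N_{j-1})\le e^{3h_{j-1}}$. Its $\mathbb Q_m$-probability is thus at most $e^{3h_{j-1}}\mathbb P_0(N>mh_j)$. Integrating over $m$ and using (7),
$$\int_0^\infty\mathbb Q_m(\text{hit})\,dm\le\mathbb E_0N\sum_{j=1}^{K'}\Big(4e^{1-h_j}+\frac{e^{3h_{j-1}}}{h_j}\Big)\le\frac{C\,\mathbb E_0N}{h_1}.$$
The last step uses $e^{3h_{j-1}}/h_j\le e^{-h_{j-1}}$ for $j\ge2$, and $\sum_{j\ge1}e^{-h_j}\le2/h_1$. This proves (5).

*Averaging.* On its range, $m$ has density $4/(\varepsilon m\log\nu)$. Since $p=\rho m$, averaging (4) over $m$ and applying (5) proves the lemma. ∎

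### D.3. The competitor rarely opens a gate

Let $T'$ be a competitor with $K'$ stages and size at most $N=\lambda n$, where $1\le\lambda\le\log^2\nu$. In the first row of Table 2, $K'\le\nu^{1-\varepsilon}$. In the other rows, $K'=1$.

For $0\le i\le I+1$, let $\mathbb P^{(i)}$ be the joint law of the prior variables and the data of $T'$ when all effects above level $i$ are set to zero. Final packages count as level $I+1$.

**Lemma D.3.** *Let $1\le i\le I$. Fix a patient, and let $\hat y$ be the string in that patient's package if the package has level $i+1$, and a fixed string otherwise. Then $\mathbb E^{(i)}G_i(\hat y)^2\le q_i$, where in the three rows respectively*
$$q_i=e^{-s_i/700}+\nu^{-\varepsilon/5},\qquad q_i=e^{-s_i/700},\qquad q_i=C/s_i^2 .$$

*Proof.* We use one consequence of Bernstein's inequality. Let $s\ge8$, and let $Z$ be a sum of independent terms, each within 1 of its mean. If $\mathbb EZ\le1$ and $\operatorname{Var}Z\le5s$, then
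$$\mathbb P(Z\ge s/4)\le\exp\Big\{-\frac{(s/8)^2}{2(5s+s/24)}\Big\}\le e^{-s/700}.\tag{8}$$

In the last two rows, $\hat y$ is independent of the prior variables. Given $\hat y$ and $m$, the score is a sum of independent symmetric terms bounded by 1, with total variance at most $2s_i$. The claims follow from (8) and from $\mathbb EZ_i(\hat y)^4\le12s_i^2+2s_i$.

For the first row, condition on the prior variables of earlier levels and on the scale $m$ of level $i$. Under $\mathbb P^{(i)}$, the likelihood factorizes over the sites of level $i$. These sites are therefore independent given the data at the end of any stage. Let $\pi_v$ be the final posterior probability that $v$ is active, and put $U=\sum_v(\sqrt{\pi_v}-\sqrt p)^2$.

*The posterior moves little.* Let $F_1$ and $F_0$ be the laws of the data given that $v$ is active and inactive, and let $F=pF_1+(1-p)F_0$. Let $N_v$ count the patients at site $v$. Convexity, the inequality $H^2\le\mathrm{KL}$ and the chain rule give
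$$\mathbb E(\sqrt{\pi_v}-\sqrt p)^2=pH^2(F_1,F)\le p(1-p)\,\mathrm{KL}(F_0\|F_1)\le\tfrac12p(1-p)a^2\,\mathbb E_{F_0}N_v\le\tfrac12\rho_i\,\mathbb EN_v .$$
Hence $\mathbb EU\le\rho_iN/2$ and $\mathbb E\sum_v(\pi_v-p)^2\le2\rho_iN$. Both bounds are at most a power of $\log\nu$.

*The posterior mean of every score is small.* Write $Z_i(y)=\sum_vc_v(y)\theta_v$, where $c_v(y)\in\{0,\pm1\}$ and $\sum_vc_v(y)=0$. Let $\Delta_{v,j}$ be the change in the posterior probability of $v$ during stage $j$. The posterior mean of the score is
$$\bar Z(y)=a\sum_{j=1}^{K'}\sum_vc_v(y)\Delta_{v,j}.$$
Given the earlier stages, the $\Delta_{v,j}$ are independent and centered. They vanish outside the at most $N$ sites used in stage $j$.

On those sites, the vector $c(y)$ takes at most $2N+1$ values. Indeed, if it is nonzero, take a longest such site $v$ with $c_v(y)\ne0$. The site $v$ and the sign of $c_v(y)$ determine $y$ up to the length of $v$, and hence determine all the coefficients on those sites.

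Symmetrization and the maximal inequality for sub-Gaussian variables now give
$$\mathbb E\max_y\Big|\sum_vc_v(y)\Delta_{v,j}\Big|\le2\sqrt{2\log(4N+2)}\,\Big(\mathbb E\sum_v\Delta_{v,j}^2\Big)^{1/2}.$$
Sum over $j$, using Cauchy–Schwarz and the orthogonality of martingale increments. This gives
$$\mathbb E\max_y|\bar Z(y)|\le Ca\sqrt{K'\rho_iN\log N}\le\nu^{-\varepsilon/4}(\log\nu)^C,$$
because $a^2K'\le\nu^{-\varepsilon/2}$.

*Conclusion.* Since $\pi_v\le2p+2(\sqrt{\pi_v}-\sqrt p)^2$, every score has posterior variance at most $4s_i+2a^2U$. By Markov's inequality, outside an event of probability at most $\nu^{-\varepsilon/5}$, all scores have posterior mean at most 1 and posterior variance at most $5s_i$. The string $\hat y$ is a function of the data, so (8) applies conditionally on the data. ∎

### D.4. Completion of the proofs

We switch the levels on one at a time. In what follows, TV refers to the laws of the data, and $q_0=1$.

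Fix $1\le i\le I$ and condition on the prior variables of levels below $i$. A patient assigned to $(i,y,v)$ then supplies an observation as in Lemma D.2, with the known weight $u=B^{-1/2}G_{i-1}(y)$. All other observations can be generated from the seed. The null law in that lemma is the conditional version of $\mathbb P^{(i-1)}$.

By Lemma D.3, and since $n\le2B\nu$ and $n_i\ge2^{-i-3}\nu$, the average of $\mathcal E$ over the conditioning is at most
$$\rho_iNq_{i-1}/B\le16\lambda\,2^is_iq_{i-1}.$$
This is at most a power of $\log\nu$. Lemma D.2 and Jensen's inequality therefore give
$$\sum_{i=1}^I\mathrm{TV}(\mathbb P^{(i)},\mathbb P^{(i-1)})\le\frac{C\lambda S}{\ell_{K'}(\nu)\log\nu}+o(1),\qquad S=\sum_{i=1}^I2^is_iq_{i-1}.$$

For the final packages, convexity and the chain rule give $\mathrm{KL}(\mathbb P^{(I)}\|\mathbb P^{(I+1)})\le A_1^2\lambda q_I$. In all three rows $q_I\le C(\log\nu)^{-3}$, so this tends to zero.

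In the first and third rows, $S\le C$. In the second row, $q_i=\ell_{K-i}(n)^{-3}$. Every term of $S$ after the first is then bounded, so $S\le C\ell_K(n)$. It follows that $\mathrm{TV}(\mathbb P^{(I+1)},\mathbb P^{(0)})\le\eta/4$ for small $c$ and large $\nu$, when $\lambda$ equals, respectively,
$$c\,\ell_1(n)\ell_{K'}(n),\qquad c\,\ell_1(n)^2/\ell_K(n),\qquad c\,\ell_1(n\wedge P)^2 .$$

Let $\alpha'$ be the type I error of $T'$. Its power, averaged over the prior, is thus at most $\alpha'+\eta/4$. Suppose that $T'$ detected every response at which $T$ has power at least $1-\eta$. By Lemma D.1, its average power would be at least
$$(1-\eta/2)(\alpha'+\eta)\ge\alpha'+\eta/2,$$
a contradiction. Hence $T$ outperforms $T'$. In the second row $T$ has $I+1=K$ stages, as Theorem 2(b) requires. This proves Theorems 1(b), 2(b) and 3(b). ∎
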